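# The Exact Domain for Regional Guarantees with O'Shea-Zames-Falb Multipliers and Multivariable Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity tests with O'Shea-Zames-Falb multipliers certify that a discrete-time loop with a globally slope-restricted gradient converges while its output stays in an ellipsoid $K$. We determine the open convex sets on which the slope bounds must hold for these conclusions to be true for all certified systems. They are exactly the sets that contain every open ball having a chord of $K$ as a diameter. For a centered ball of radius $R$ in dimension $d\ge2$, this is the convex condition that the two largest squared semi-axes of $K$ add up to at most $R^2$. If the ball contains $K$ but violates this condition, some certified loop has an attracting limit cycle inside its certified region of attraction.

## 1. INTRODUCTION

Let the linear system
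$$x_{t+1}=Ax_t+Bw_t,\qquad z_t=Cx_t \tag{1}$$
be interconnected with
$$w_t=\nabla f(z_t), \tag{2}$$
where $f$ is defined on an open convex set $\Omega\subset\mathbb R^d$ containing $0$. We assume that $\nabla f(0)=0$ and that $\nabla f$ is slope-restricted to $[m,L]$ on $\Omega$, with $-\infty<m<L<\infty$. A trajectory is defined as long as $z_t\in\Omega$.

For $\Omega=\mathbb R^d$, Scherer (2023) constructs integral quadratic constraints (IQCs) from O'Shea-Zames-Falb (OZF) multipliers, with a terminal cost in the sense of Scherer and Veenman (2018). They lead to linear matrix inequalities (LMIs) whose solution provides an ellipsoid $\mathcal E$ of initial states. All trajectories starting in $\mathcal E$ converge, and their outputs remain in
$$K:=\{z\in\mathbb R^d\mid z^\top\Sigma^{-1}z<1\},\qquad \Sigma\succ0. \tag{3}$$

A main purpose of such output bounds is regional analysis. If $z_t$ never leaves $K$, one expects that slope bounds on $K$ suffice. This reasoning underlies regional multiplier tests for saturations and neural network controllers (Fetzer et al., 2018; Pauli et al., 2021; Yin et al., 2022). It is correct there, because a scalar slope-restricted map on an interval extends to the real line with the same bounds.

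Multivariable gradients behave differently. Drori (2018) found a smooth convex function on a half-plane that violates the inequality from which OZF multipliers are derived. He also proved the inequality for pairs of points that are closer to each other than to the boundary. To our knowledge, neither the exact domain needed for the inequality nor the consequences for certified feedback loops have been determined.

We settle both questions. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$.

- A function that is slope-restricted on $K$ obeys the conclusions of all certificates if and only if it has a globally slope-restricted extension (Theorem 8).
- For $\Omega\supset K$, all certificates are valid for all functions that are slope-restricted on $\Omega$ if and only if $\Omega$ contains every open ball with a chord of $K$ as a diameter. For the ball of radius $R$ about $0$ and $d\geq2$, this means $\sigma_1+\sigma_2\le R^2$, in place of the inclusion condition $\sigma_1\le R^2$ (Theorem 9).
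- If $\sigma_1\le R^2<\sigma_1+\sigma_2$, even convergence can fail. Some loop has an exponentially stable periodic orbit in the interior of $\mathcal E$, with all its outputs in $K$. Its certificate uses only the off-by-one and sector multipliers of Lessard et al. (2016) (Theorem 11).

Necessity refers to the class of all systems (1). For a particular system, a smaller domain may suffice.

These results concern the soundness of the OZF test. Its conservatism for globally slope-restricted maps is a separate issue, treated by Kharitenko and Scherer (2022) and Kharitenko (2026). The periodic counterexamples of Seiler and Carrasco (2021) and Kharitenko and Scherer (2022) involve systems that fail the test, whereas ours pass it.

Section 2 identifies where the basic dissipation inequality holds, and Section 3 links it to IQCs. Section 4 contains the exact criterion for regional guarantees. The limit cycles are constructed in Section 5, and Section 6 gives an instance of order four.

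**Notation.** Norms are Euclidean or spectral, $a_+:=\max(a,0)$, and $\mathbf 1$ is the all-ones vector. A square matrix is doubly hyperdominant (d.h.d.) if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. We use Finsler's lemma in the following form: if a quadratic form $F_0$ is positive semidefinite and $F_1$ is positive definite on $\ker F_0$, then $F_0+\varepsilon F_1\ge c\varepsilon\|\cdot\|^2$ for some $c>0$ and all small $\varepsilon>0$.

## 2. ON LOCALLY SLOPE-RESTRICTED MAPS

**Definition 1.** For an open convex set $\Omega\subset\mathbb R^d$, the class $\mathcal S_{m,L}(\Omega)$ consists of all $f:\Omega\to\mathbb R$ for which $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. If $0\in\Omega$, the subclass with $\nabla f(0)=0$ is denoted by $\mathcal S^0_{m,L}(\Omega)$.

Such functions are continuously differentiable, since two convex functions with a smooth sum have single-valued subdifferentials. Put
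$$p(z):=Lz-\nabla f(z),\qquad q(z):=\nabla f(z)-mz,$$
$$V(z):=(L-m)\big(f(z)-\tfrac m2\|z\|^2\big)-\tfrac12\|q(z)\|^2,$$
$$\Gamma(u,y):=q(u)^\top\big(p(u)-p(y)\big)-V(u)+V(y). \tag{4}$$
For $\Omega=\mathbb R^d$, the dissipation inequality of Scherer (2023, Theorem 5) states that $\Gamma\ge0$.

Replacing $f$ by $(f-\frac m2\|\cdot\|^2)/(L-m)$ divides $p$ and $q$ by $L-m$, and $\Gamma$ by $(L-m)^2$. In all proofs we therefore take $[m,L]=[0,1]$. Then
$$\Gamma(u,y)=f(y)-f(u)-\nabla f(u)^\top(y-u)-\tfrac12\|\nabla f(y)-\nabla f(u)\|^2. \tag{5}$$
Near any segment in $\Omega$, the mollifications of $f$ have Hessians between $0$ and $I$. Passing to the limit gives, for $u,y\in\Omega$,
$$\|\nabla f(u)-\nabla f(y)-\tfrac12(u-y)\|\le\tfrac12\|u-y\|,\qquad |\Gamma(u,y)|\le\tfrac12\|u-y\|^2. \tag{6}$$

The open ball with diameter $[u,y]$ is denoted by
$$\mathcal B(u,y):=\{x\mid (u-x)^\top(y-x)<0\}.$$

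**Theorem 2.** Let $\Omega$ be open and convex, and let $u,y\in\Omega$. Then $\Gamma(u,y)\ge0$ holds for all $f\in\mathcal S_{m,L}(\Omega)$ if and only if $\mathcal B(u,y)\subset\Omega$.

**Proof.** We may assume $u\ne y$.

*Sufficiency.* We localize the classical argument (Nesterov, 2004, Theorem 2.1.5), as Drori (2018) does with a larger ball. For $x\in\Omega$,
$$f(u)+\nabla f(u)^\top(x-u)\le f(x)\le f(y)+\nabla f(y)^\top(x-y)+\tfrac12\|x-y\|^2 .$$
The inequality between the outer terms extends to the closure of $\Omega$. By (6), the point $x=p(y)+q(u)$ lies in the closure of $\mathcal B(u,y)$. At this point the difference of the outer terms equals (5).

*Necessity.* Suppose that some point of $\mathcal B(u,y)$ is not in $\Omega$. Take an open half-space that contains $\Omega$ and misses this point. Let $b$ be the projection of $(u+y)/2$ onto its boundary. Then $b\in\mathcal B(u,y)$, and the normal of the half-space lies in the span of $u-b$ and $y-b$. These two vectors have positive normal components and a negative inner product, so they are linearly independent.

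Choose orthonormal coordinates with origin $b$ whose first two axes span this plane, the second being the inner normal. We let $f$ depend on these two coordinates only. It thus suffices to treat
$$d=2,\qquad \Omega=\{x\mid x_2>0\},\qquad u^\top y<0.$$
After a reflection, $y_1<0<u_1$. For small $\varepsilon>0$ we then have
$$0<k_0:=-y_2/y_1<k_1:=(u_1-\varepsilon)/u_2 .$$

Let $k$ be smooth and nondecreasing, with $k=k_0$ on $(-\infty,0]$ and $k=k_1$ on $[\varepsilon,\infty)$. For $x_2>-1/\max k'$, the equation $x_1=t+k(t)x_2$ defines a smooth function $t(x)$. Put
$$g(t):=\int_0^t\frac{(1,-k(\tau))^\top}{1+k(\tau)^2}\,d\tau .$$
The Jacobian of $x\mapsto g(t(x))$ equals $(1+k'(t)x_2)^{-1}$ times the orthogonal projector onto $(1,-k(t))^\top$. It is symmetric, and it lies between $0$ and $I$ for $x_2\ge0$. Hence $g(t(x))=\nabla f(x)$ for some $f\in\mathcal S_{0,1}(\Omega)$ that is smooth up to the boundary.

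By (5), we have $\Gamma(y,y)=0$ and $\nabla_x\Gamma(x,y)=\nabla^2f(x)(p(x)-p(y))$. We integrate this gradient along the polygon through $y$, $(0,0)$, $(\varepsilon,0)$ and $u$. On the first leg, $\nabla f(x)=x$ and so $p=0$. On the last leg, the direction $(k_1,1)^\top$ is in the kernel of $\nabla^2 f$. Only the middle leg contributes, and it gives
$$\Gamma(u,y)=\int_0^\varepsilon\!\!\int_0^t\frac{k(\tau)\,\big(k(\tau)-k(t)\big)}{(1+k(t)^2)(1+k(\tau)^2)}\,d\tau\,dt<0. \qquad\blacksquare$$

The next fact is known from smooth convex interpolation (Taylor et al., 2017; Azagra and Mudarra, 2017). We include the short argument.

**Lemma 3.** If $f\in\mathcal S_{m,L}(K)$ satisfies $\Gamma\ge0$ on $K\times K$, then $f$ has an extension in $\mathcal S_{m,L}(\mathbb R^d)$.

**Proof.** Let $\psi(v):=\sup_{u\in K}[V(u)+q(u)^\top(v-p(u))]$. For $y\in K$, the hypothesis gives $\psi(p(y))=V(y)$ and $q(y)\in\partial\psi(p(y))$. The Moreau envelope $x\mapsto\min_v[\psi(v)+\frac12\|x-v\|^2]$ belongs to $\mathcal S_{0,1}(\mathbb R^d)$. At $x=y=p(y)+q(y)$ the minimizer is $p(y)$, and the value is $V(y)+\frac12\|q(y)\|^2=f(y)$. $\blacksquare$

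These results single out the open set
$$\mathcal T(K):=\bigcup_{u,y\in K}\mathcal B(u,y).$$

**Lemma 4.** For $d\ge2$, the set $\mathcal T(K)$ is contained in $\{x\mid\|x\|<R\}$ if and only if $\sigma_1+\sigma_2\le R^2$.

**Proof.** Let $x\in\mathcal B(u,y)$ with $u,y\in K$. For suitable unit vectors $\alpha,\beta$,
$$\|x\|<\tfrac12\|u+y\|+\tfrac12\|u-y\|=u^\top\tfrac{\alpha+\beta}2+y^\top\tfrac{\alpha-\beta}2 .$$
The vectors $(\alpha\pm\beta)/2$ are orthogonal, and their squared lengths add up to one. For some orthonormal $v_1,v_2$, the right-hand side is therefore at most
$$\big((u^\top v_1)^2+(y^\top v_2)^2\big)^{1/2}\le\big(v_1^\top\Sigma v_1+v_2^\top\Sigma v_2\big)^{1/2}\le(\sigma_1+\sigma_2)^{1/2}.$$
Conversely, let $u$ and $y$ approach the ends of the two longest semi-axes along these axes. Then $u+y$ is on the boundary of $\mathcal B(u,y)$, and $\|u+y\|^2\to\sigma_1+\sigma_2$. $\blacksquare$

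## 3. IQCS WITH TERMINAL COST

We recall the IQCs of Scherer (2023), dropping a common factor two. Given signals $z,w$, let $p_t:=Lz_t-w_t$ and $q_t:=w_t-mz_t$, with value zero for $t<0$. For $\nu_1,\nu_2\in\mathbb N_0$, the filter state is $\xi_t=(\xi^1_t,\xi^2_t)$, where
$$\xi^1_t=\operatorname{col}(p_{t-\nu_1},\dots,p_{t-1}),\qquad \xi^2_t=\operatorname{col}(q_{t-\nu_2},\dots,q_{t-1}).$$
Coefficients $\lambda_{-\nu_2},\dots,\lambda_{\nu_1}$ and a matrix $E\in\mathbb R^{\nu_2\times\nu_1}$ define the running and terminal costs
$$s(\xi_t,z_t,w_t):=\sum_{k=0}^{\nu_1}\lambda_kq_t^\top p_{t-k}+\sum_{k=1}^{\nu_2}\lambda_{-k}q_{t-k}^\top p_t,\qquad Z_E(\xi):=(\xi^2)^\top(E\otimes I_d)\xi^1 .$$

Set $\lambda_k:=0$ for all other $k$. Let $M$ be the Toeplitz matrix $(\lambda_{i-j})$ of size $\nu_1+1+\nu_2$, with $E$ subtracted from its lower right corner. For $\rho\in(0,1]$, we call $(\lambda,E)$ *$\rho$-admissible* if
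$$(\rho^{-i-j}M_{ij})\text{ is d.h.d.},\qquad \sum_k\lambda_k\rho^{k}\ge0,\qquad \sum_k\lambda_k\rho^{-k}\ge0 .$$

**Theorem 5** (Scherer, 2023, Theorem 7). Let $f\in\mathcal S^0_{m,L}(\mathbb R^d)$, and let $(\lambda,E)$ be $\rho$-admissible. For any sequence $z$, drive the filter with $(\bar z_t,\bar w_t):=\rho^{-t}(z_t,\nabla f(z_t))$. Then
$$\sum_{t=0}^{T-1}s(\xi_t,\bar z_t,\bar w_t)\ge Z_E(\xi_T)\quad\text{for all }T\in\mathbb N. \tag{7}$$

Function values appear in $\Gamma$ but not in (7). Nevertheless, every violation of $\Gamma\geq0$ can be detected from gradients alone.

**Lemma 6.** Let $f\in\mathcal S_{m,L}(K)$ and $\Gamma(u,y)<0$ for some $u,y\in K$. Then there are points $\hat z_1,\dots,\hat z_N\in[u,y]$ such that, with $\hat z_0:=\hat z_N$,
$$\sum_{j=1}^Nq(\hat z_j)^\top\big(p(\hat z_j)-p(\hat z_{j-1})\big)<0. \tag{8}$$

**Proof.** Take equidistant points from $\hat z_1=u$ to $\hat z_N=y$. By (4), the sum equals $\sum_j\Gamma(\hat z_j,\hat z_{j-1})$. By (6), this is $\Gamma(u,y)+O(1/N)$. $\blacksquare$

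## 4. GUARANTEEING REGIONAL STABILITY AND INVARIANCE

**Definition 7.** A *certificate* for (1) and (3) consists of a rate $\rho\in(0,1]$, a $\rho$-admissible pair $(\lambda,E)$, and a quadratic form $W(\xi,x)$ such that
$$W\big(\xi^+,\rho^{-1}(Ax+Bw)\big)-W(\xi,x)+s(\xi,Cx,w)<0\quad\text{for }(\xi,x,w)\ne0, \tag{9}$$
$$W(\xi,x)+Z_E(\xi)-\|\Sigma^{-1/2}Cx\|^2>0\quad\text{for }(\xi,x)\neq0. \tag{10}$$
Here $\xi^+$ is the successor of $\xi$ under the input $(Cx,w)$. The *certified ellipsoid* is $\mathcal E:=\{x\mid W(0,x)\le1\}$.

These are the LMIs of Scherer (2023, Theorem 8), with $\alpha=0$ and with $\Sigma^{-1}$ in place of $\beta I$. Let $f\in\mathcal S^0_{m,L}(\mathbb R^d)$ and $\bar x_t:=\rho^{-t}x_t$. Summing (9) and using (7) gives, for some $\varepsilon>0$,
$$W(\xi_T,\bar x_T)+Z_E(\xi_T)+\varepsilon\sum_{t<T}\|\bar x_t\|^2\le W(0,x_0).$$
Together with (10), this yields the guarantee
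$$x_0\in\mathcal E\quad\Longrightarrow\quad z_t\in\rho^tK\text{ for all }t\in\mathbb N_0\ \text{ and }\ \rho^{-t}x_t\to0. \tag{11}$$

The normalization $[m,L]=[0,1]$ remains harmless. It replaces $(A,B)$ by $(A+mBC,(L-m)B)$, rescales $\xi$, $\lambda$ and $E$ by positive factors, and leaves $\mathcal E$ unchanged.

The following converse theorem shows that extendability is the only reason for which (11) can hold for all systems.

**Theorem 8.** For $f\in\mathcal S^0_{m,L}(K)$, the following statements are equivalent.

(a) $\Gamma\ge0$ on $K\times K$.

(b) $f$ has an extension in $\mathcal S^0_{m,L}(\mathbb R^d)$.

(c) All IQCs (7) hold for all sequences $z$ with values in $K$.

(d) For every system (1) and every certificate, the loop (1)–(2) satisfies (11).

**Proof.** Lemma 3 gives (a)⇒(b), and Theorem 5 gives (b)⇒(c). If (b) holds, the loop with the extension satisfies (11). Its trajectories from $\mathcal E$ have outputs in $K$, so they are trajectories of (1)–(2). Hence (b)⇒(d).

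Now suppose that (a) fails. Then $d\ge2$ by Theorem 2. Take the points of Lemma 6 and let $\hat w_j:=\nabla f(\hat z_j)$. If $z$ runs through these points periodically, the left side of (7) tends to $-\infty$ for $\rho=1$, $\nu_1=1$, $\nu_2=0$ and $\lambda_0=-\lambda_1=1$. The right side is zero, so (c) fails.

To refute (d), we build a system that probes $f$ at the points $\hat z_j$ and later adds a linear function of the answers to its output.

*Step 1: the linear function.* For $N$-tuples $z,w$ with cyclic indices, let
$$J(z,w):=-\sum_{j=1}^Nw_j^\top\big[(z_j-w_j)-(z_{j-1}-w_{j-1})\big].$$
This quadratic form is convex in $w$, and $J_0:=J(\hat z,\hat w)>0$ by (8). Define
$$\ell(w):=\tfrac12\nabla_wJ(\hat z,\hat w)^\top w,\qquad a:=2\ell(\hat w)-J_0/2 .$$
Then
$$a\alpha^2+J(\alpha\hat z,w)-2\alpha\ell(w)\ge\alpha^2J_0/2\quad\text{for all }\alpha\in\mathbb R\text{ and all }w. \tag{12}$$
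For $\alpha=1$ this follows from convexity. The other cases follow by homogeneity and continuity.

*Step 2: a signal generator.* The vectors $\Sigma^{-1/2}\hat z_j$ lie in the open unit ball and in a two-dimensional subspace. Hence there are orthonormal $v_1,v_2$, some $\theta\in(0,1)$, and $\chi_j\in\mathbb C$ with $|\chi_j|<1$ such that
$$\Sigma^{-1/2}\hat z_j=(\operatorname{Re}\chi_j)v_1+\theta(\operatorname{Im}\chi_j)v_2 .$$

For large $D$ there are nonnegative trigonometric polynomials $\pi_j$ of degree at most $D$ with Fourier coefficients $\hat\pi_j(0)=1$ and $\hat\pi_j(1)=\chi_j$. Convex combinations of $1$ and shifted Fejér kernels have this property. Form the classical Riesz product
$$\Pi(\omega):=\prod_{j=1}^N\pi_j(t_j\omega),\qquad t_j:=(2D+1)^{j-1},$$
and put $T:=D\sum_jt_j$ and $\nu:=t_N\le T$. Expansions $\sum_jk_jt_j$ with $|k_j|\le D$ are unique. Therefore
$$\hat\Pi(0)=1,\qquad \hat\Pi(t_j)=\chi_j,\qquad \hat\Pi(k)=0\ \text{ for }|k|>T .$$
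Since $\Pi$ is a probability density, $|\hat\Pi(k)|<1$ for $k\ne0$.

Let $e^{i\omega_1},\dots,e^{i\omega_n}$ be the roots of unity of order $n:=3T+1$. Put $U:=\operatorname{diag}(e^{i\omega_l})$ and $c_l:=(\Pi(\omega_l)/n)^{1/2}$. Then $c^*U^{-k}c=\hat\Pi(k)$ for $0\le k\le2T$. We regard $\mathbb C^n$ as a real space and define
$$C_0\zeta:=\operatorname{Re}(c^*\zeta)v_1+\theta\operatorname{Im}(c^*\zeta)v_2 .$$
The form $F_0:=\|\zeta\|^2-\|C_0\zeta\|^2$ is nonnegative and vanishes exactly for $\zeta\in\mathbb Rc$. Moreover, $C_0c=v_1$ and
$$\Sigma^{1/2}C_0U^{-t_j}c=\hat z_j,\qquad \|C_0U^{-k}c\|<1\ \ (1\le k\le T),\qquad C_0U^{-k}c=0\ \ (T<k\le2T). \tag{13}$$

*Step 3: the system and its certificate.* Put
$$\beta:=1+(\nu+1)\sigma_1,\qquad \delta:=\frac{J_0}{4T\beta},\qquad \gamma:=(1-\varepsilon\delta\beta)^{1/2},$$
with $\varepsilon>0$ small. The system has the state $x=(\zeta,h_1,\dots,h_\nu)$ and is given by
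$$\zeta^+=\gamma U\zeta,\qquad h_1^+=w,\qquad h_{k+1}^+=h_k,$$
$$z=\Sigma^{1/2}\big(C_0\zeta+\varepsilon\,\ell(h_{t_1},\dots,h_{t_N})\,v_1\big).$$

Take $\rho=1$ and $\nu_1=\nu_2=\nu$. The filter state is then equivalent to the list of past values $(z_{-k},w_{-k})_{k=1}^\nu$. Let $\lambda_0:=2\varepsilon\delta(\nu+1)$ be the only nonzero coefficient, and define $E$ by
$$Z_E(\xi)=\varepsilon J\big((z_{-t_j})_j,(w_{-t_j})_j\big).$$
Since $-E/\varepsilon$ is the identity minus a permutation matrix, $(\lambda,E)$ is admissible.

We replace $\xi$ by the coordinates
$$r_k:=\big(z_{-k}-\Sigma^{1/2}C_0(\gamma U)^{-k}\zeta,\ \ w_{-k}-h_k\big),\qquad k=1,\dots,\nu.$$
They satisfy $r_{k+1}^+=r_k$ and $\|r_1^+\|=O(\varepsilon)\|h\|$. With $\kappa>0$ to be chosen, let
$$W:=(1+\varepsilon a)\|\zeta\|^2+\varepsilon\sum_{k=1}^\nu(\nu+1-k)\big(\delta\|h_k\|^2+\kappa\|r_k\|^2\big).$$

Divide the form in (9) by $\varepsilon$ and let $\varepsilon\to0$. The limit is
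$$-\delta\beta\|\zeta\|^2+\delta\big(\nu\|w\|^2-\|h\|^2\big)-\kappa\|r\|^2+2\delta(\nu+1)\,w^\top\big(\Sigma^{1/2}C_0\zeta-w\big).$$
We have $2w^\top(\Sigma^{1/2}C_0\zeta-w)\le\sigma_1\|\zeta\|^2-\|w\|^2$. The limit is therefore at most $-\delta(\|\zeta\|^2+\|w\|^2+\|h\|^2)-\kappa\|r\|^2$. For each fixed $\kappa$, (9) thus holds if $\varepsilon$ is small.

The form in (10) equals $F_0+\varepsilon F_1+O(\varepsilon^2)$ in the variables $(\zeta,h,r)$. For $\zeta=\alpha c$ and $r=0$, (12) and (13) give
$$F_1\ge\alpha^2J_0/2+\delta\|h\|^2 .$$
By Finsler's lemma, we can fix $\kappa$ so large that $F_1$ is positive definite on $\ker F_0=\{\zeta\in\mathbb Rc\}$. A second application of the lemma gives (10) for small $\varepsilon$.

*Step 4: the trajectory.* Start with $h=0$ and $\zeta_0:=(1+\varepsilon a)^{-1/2}U^{-T}c$. For $\xi=0$, the last part of (13) gives $r=0$. Hence $W(0,x_0)=1$ and $x_0\in\mathcal E$.

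Let $\varepsilon\to0$. By induction on $t<T$, the output $z_t$ is defined and tends to $\Sigma^{1/2}C_0U^{t-T}c\in K$. In particular, $w_{T-t_j}\to\hat w_j$. Therefore
$$\|\Sigma^{-1/2}z_T\|=\gamma^T(1+\varepsilon a)^{-1/2}+\varepsilon\ell(\hat w)+o(\varepsilon)=1+\varepsilon J_0/8+o(\varepsilon).$$
So $z_T\notin K$ for small $\varepsilon$, and (d) fails. $\blacksquare$

We arrive at the exact criterion for regional guarantees.

**Theorem 9.** Let $\Omega\supset K$ be open and convex. Then (11) holds for all systems (1), all certificates and all $f\in\mathcal S^0_{m,L}(\Omega)$ if and only if $\mathcal T(K)\subset\Omega$. For $d\ge2$ and $\Omega=\{z\mid\|z\|<R\}$, this condition is equivalent to
$$\sigma_1+\sigma_2\le R^2. \tag{14}$$

**Proof.** Property (11) depends only on the restriction of $f$ to $K$. By (5), subtracting a linear function from $f$ does not change $\Gamma$, so Theorem 2 also holds for the class $\mathcal S^0_{m,L}(\Omega)$. Now combine Theorems 2 and 8 with Lemma 4. $\blacksquare$

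The resulting test is convex for fixed $\rho$, even if $\Sigma$ is a decision variable. A Schur complement makes (10) affine in $(W,E,\Sigma)$. By a standard representation (Ben-Tal and Nemirovski, 2001), (14) holds if and only if there are $\tau\in\mathbb R$ and $S\succeq0$ with
$$\Sigma\preceq\tau I+S,\qquad 2\tau+\operatorname{trace}S\le R^2 .$$

## 5. LIMIT CYCLES IN THE CERTIFIED ELLIPSOID

The trajectory in the proof of Theorem 8 exceeds its amplitude bound only slightly, and the certificate has a long filter. One might hope that convergence survives without (14), at least for short filters. We now show that it does not.

For this purpose, (8) is not enough, since a time-invariant system treats each frequency separately. We need a periodic signal that violates the off-by-one IQC at every nonzero frequency. Its amplitude must also be certifiable by a quadratic form.

For an $N$-periodic sequence, write $\tilde z(\omega):=\sum_{t=0}^{N-1}z_te^{-it\omega}$. Let $\mathbb F_N:=\{2\pi j/N\mid j=1,\dots,N-1\}$.

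**Lemma 10.** Let $d\ge2$, $\sigma_1\le R^2<\sigma_1+\sigma_2$ and $\Omega=\{z\mid\|z\|<R\}$. Then there are a smooth $f\in\mathcal S^0_{0,1}(\Omega)$, an integer $N\geq4$, and points $z_0,\dots,z_{N-1}\in K$ such that, with $w_t:=\nabla f(z_t)$,

(i) $\|\Sigma^{-1/2}(z_0\ \cdots\ z_{N-1})\|<1$;

(ii) $\operatorname{Re}\big[(1-e^{-i\omega})\,\tilde w(\omega)^*(\tilde z(\omega)-\tilde w(\omega))\big]<0$ for all $\omega\in\mathbb F_N$;

(iii) $\sum_tz_t=0$ and $\sum_tw_t\ne0$;

(iv) $\nabla^2f(z_t)=\frac12I$ for all $t$.

**Proof.** After a rotation, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. It suffices to treat $d=2$, since we can add $\frac14\sum_{j\ge3}x_j^2$ to $f$. The function will be a small perturbation of $\frac12x_1^2$.

*Step 1: the points.* Choose $0<a'<a<\sqrt{\sigma_1}$ and $0<b'<b<\sqrt{\sigma_2}$ such that $R':=\|(a',b')\|>R$. Put
$$z_1:=(0,-\delta b'/a),\qquad z_2:=(-\delta,b),\qquad z_3:=(a,0),$$
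and $z_t:=0$ for all other $t$. Fix $\delta>0$ so small that (i) holds. Then fix $N\ge4$ so large that the mean $z_*:=\frac1N\sum_tz_t$ satisfies
$$R+\|z_*\|<R'. \tag{15}$$

*Step 2: a saddle function.* Define
$$\Lambda(x_1):=\begin{cases}0,&x_1\le-\delta,\\ a'(1+x_1/\delta),&-\delta\le x_1\le0,\\ a'-x_1,&x_1\ge0,\end{cases}$$
$$\varphi(x):=\Lambda(x_1)\,(b'-x_2)_++\frac{a'(b'+R')}{\delta}\,\min(x_1+\delta,0).$$
On the disc $\|x\|<R'$, this piecewise bilinear function is concave in $x_1$, because its slope does not increase across $x_1=-\delta$ or $x_1=0$. It is convex in $x_2$ on this disc as well. Indeed, its slope jumps by $\Lambda(x_1)$ across the line $x_2=b'$, and $x_1<a'$ on the part of this line inside the disc.

Let $g_t$ be the gradient of $\varphi$ at $z_t$. For $t\ne3$, it is understood as the limit from within the strip $-\delta<x_1<0$. Then $g_t=g_0=(a'b'/\delta,-a')$ for $t\ge4$, and
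$$g_1-g_0=\Big(\frac{a'b'}a,\,0\Big),\qquad g_2-g_0=\Big(-\frac{a'b'}\delta,\,a'\Big),\qquad g_3-g_0=\Big(-b'-\frac{a'b'}\delta,\,a\Big).$$

With $D:=\operatorname{diag}(1,0)$, put
$$\Phi(\omega):=\tilde g(\omega)^*(I-D)\tilde z(\omega)-\tilde z(\omega)^*D\tilde g(\omega).$$
Constant sequences have zero transform on $\mathbb F_N$. On this set we therefore have $\Phi(\omega)=\sum_{j,l=1}^3n_{jl}e^{i(j-l)\omega}$, where
$$n_{jl}:=(g_j-g_0)^\top(I-D)z_l-z_j^\top D(g_l-g_0).$$
Substitution gives
$$(n_{jl})=\begin{pmatrix}0&0&0\\0&a'(b-b')&-b'(a'+\delta)\\-b'(a'+\delta)&ab+aa'b'/\delta&ab'+aa'b'/\delta\end{pmatrix}.$$
Since $n_{23}=n_{31}$ and $(1-e^{-i\omega})(e^{-i\omega}+e^{2i\omega})$ is purely imaginary, we obtain for $\omega\in\mathbb F_N$
$$\begin{aligned}\operatorname{Re}\big[(1-e^{-i\omega})\Phi(\omega)\big]&=(n_{22}+n_{33}-n_{32})(1-\cos\omega)\\&=-(a-a')(b-b')(1-\cos\omega)<0.\end{aligned} \tag{16}$$

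*Step 3: the slope bounds.* The finitely many strict inequalities in (i), (15) and (16) persist under small changes of $z_t$ and $g_t$. We make three such changes and keep the notation. First we move the points $z_t$ with $t\ne3$ slightly into the open strip. Then we mollify $\varphi$. Finally we add a small positive multiple of $x_2^2-x_1^2$ to $\varphi$.

Now $\varphi$ is smooth and $g_t=\nabla\varphi(z_t)$. By (15), $\partial_1^2\varphi<0<\partial_2^2\varphi$ holds on the compact disc $\mathbb D:=\{x\mid\|x-z_*\|\le R\}$.

Let $f:=\frac12x_1^2+\tau\varphi$. Uniformly on $\mathbb D$,
$$\det\nabla^2f=\tau\,\partial_2^2\varphi+O(\tau^2),\qquad \det(I-\nabla^2f)=-\tau\,\partial_1^2\varphi+O(\tau^2),$$
and both matrices have trace $1+O(\tau)$. For small $\tau>0$ we get
$$0\prec\nabla^2f\prec I\quad\text{on }\mathbb D. \tag{17}$$
Moreover, $w_t=Dz_t+\tau g_t$ implies $\tilde w^*(\tilde z-\tilde w)=\tau\Phi-\tau^2\|\tilde g\|^2$. So (16) yields (ii).

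*Step 4: final adjustments.* Move the origin to $z_*$ and subtract a linear function so that $\nabla f(0)=0$. Then $\mathbb D$ is the closure of $\Omega$, the points add up to zero, and (ii) is unaffected. The matrix in (i) is multiplied from the right by an orthogonal projector, so (i) persists. In particular, $z_t\in K$.

If $\sum_tw_t=0$, we add a $C^2$-small smooth bump that changes $\nabla f$ at $z_3$ and vanishes near $0$ and near the other points. This gives (iii) and preserves (ii) and (17).

To obtain (iv) at a point $\hat z$ of the sequence, add to $f$ the function
$$\tfrac12\,\chi\Big(\frac{\log\|x-\hat z\|}{\log\eta}\Big)\,(x-\hat z)^\top\big(\tfrac12I-\nabla^2f(\hat z)\big)(x-\hat z).$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. The added function is smooth, is supported in $\|x-\hat z\|\le\eta$, and has zero gradient at $\hat z$. Terms of its Hessian that involve derivatives of $\chi$ are $O(1/|\log\eta|)$. On its support, the new Hessian is therefore
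$$(1-\chi)\nabla^2f(\hat z)+\tfrac\chi2I+o(1)\qquad(\eta\to0).$$
For small $\eta$, this preserves (17), all $w_t$, and $\nabla f(0)=0$. $\blacksquare$

Prescribing the Hessian along an orbit in order to make it attracting is a device familiar from heavy-ball counterexamples (Lessard et al., 2016; Goujaud et al., 2023).

**Theorem 11.** Let $d\ge2$, $\sigma_1\le R^2<\sigma_1+\sigma_2$ and $\Omega=\{z\mid\|z\|<R\}$. Then there are a system (1), a certificate with $\rho=1$, $\nu_1=1$ and $\nu_2=0$, and a smooth $f\in\mathcal S^0_{m,L}(\Omega)$ such that (1)–(2) has a nonconstant, locally exponentially stable periodic orbit. This orbit lies in the interior of $\mathcal E$, and its outputs lie in $K$.

**Proof.** With the data of Lemma 10, put
$$C:=(z_0\ \cdots\ z_{N-1}),\qquad Q:=(w_0\ \cdots\ w_{N-1}),\qquad P:=C-Q .$$
Let $U$ be the cyclic shift $U\mathbf e_t=\mathbf e_{t+1}$ on $\mathbb R^N$, with indices modulo $N$. For $\mu>0$ define
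$$G:=P\big((1+\mu)I-U^{-1}\big),\qquad H:=Q^\top G,\qquad \bar H:=\frac1N\sum_{j=0}^{N-1}U^{-j}HU^j .$$

The matrix $\bar H$ is circulant. Its eigenvalue for the Fourier vector $(e^{-it\omega})_t$ is
$$\tfrac1N(1+\mu-e^{-i\omega})\,\tilde w(\omega)^*\big(\tilde z(\omega)-\tilde w(\omega)\big).$$
By (ii), we can fix $\mu$ so small that its real part is negative for all $\omega\in\mathbb F_N$. For $\omega=0$, it equals $-\frac\mu N\|Q\mathbf 1\|^2<0$ by (iii). Hence $x^\top\bar Hx<0$ for $x\neq0$. By telescoping,
$$Y:=\frac1N\sum_{j=0}^{N-1}\sum_{l=0}^{j-1}U^{-l}HU^l\qquad\text{satisfies}\qquad U^\top YU-Y=\bar H-H .$$

By (i), we can choose $c$ with $\|\Sigma^{-1/2}C\|^2<c<1$. Define $B_0$ by
$$2c\,B_0^\top U=(1+\mu)Q-G-QU, \tag{18}$$
and consider the system
$$x^+=Ux+\varepsilon B_0(w-Qx),\qquad z=Cx. \tag{19}$$
Since $\nabla f(C\mathbf e_t)=Q\mathbf e_t$, the sequence $x_t=\mathbf e_t$ is a periodic orbit of the loop for every $\varepsilon$. Its outputs are the points $z_t\in K$.

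For the certificate, take $\lambda_0:=\varepsilon(1+\mu)$ and $\lambda_1:=-\varepsilon$. This choice is admissible, and there is no terminal cost. The filter is $\xi^+=Cx-w$. In the coordinates
$$v:=w-Qx,\qquad r:=PU^{-1}x-\xi,$$
we have $x^+=Ux+\varepsilon B_0v$ and $r^+=v+\varepsilon PU^{-1}B_0v$, as well as
$$s=\varepsilon\,(Qx+v)^\top\big(Gx-(1+\mu)v+r\big).$$
Let
$$W:=c\|x\|^2+\varepsilon\Big(x^\top Yx+r^\top Qx+\frac{1+\mu}2\|r\|^2\Big).$$

Divide the form in (9) by $\varepsilon$ and let $\varepsilon\to0$. The terms $r^\top Qx$ cancel, and the terms bilinear in $(v,x)$ cancel by (18). What remains is
$$x^\top\bar Hx-\frac{1+\mu}2\big(\|v\|^2+\|r\|^2\big)+v^\top r,$$
which is negative definite. So (9) holds for small $\varepsilon>0$.

Since $r^\top Qx\ge-\frac14\|r\|^2-\|Qx\|^2$, the form in (10) is at least
$$\big(c-\|\Sigma^{-1/2}C\|^2-O(\varepsilon)\big)\|x\|^2+\frac\varepsilon4\|r\|^2 .$$
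Thus (10) also holds for small $\varepsilon$. At $\xi=0$ and $x=\mathbf e_t$ we have $W=c+O(\varepsilon)<1$, so the orbit lies in the interior of $\mathcal E$.

Finally, write (19) in the form (1). By (iv), the Jacobian of the closed loop equals $A+\frac12BC$ at every point of the orbit. Applying (11) to $\frac14\|\cdot\|^2\in\mathcal S^0_{0,1}(\mathbb R^d)$ shows that this matrix is Schur. Hence the orbit is locally exponentially stable. $\blacksquare$

For spherical output bounds, the results combine into a sharp correction factor.

**Corollary 12.** Let $d\ge2$, and let $\Omega=K$ be the open unit ball. For every system, every certificate and every $f\in\mathcal S^0_{m,L}(K)$, all trajectories starting in $\frac1{\sqrt2}\mathcal E$ are defined for all times and converge to zero. For each $\theta\in(\frac1{\sqrt2},1]$, some such loop has an attracting nonconstant periodic orbit in the interior of $\theta\mathcal E$.

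**Proof.** The substitutions $x\mapsto x/\theta$ and $f\mapsto\theta^{-2}f(\theta\,\cdot)$ map $\theta\mathcal E$ onto $\mathcal E$. They turn the domain of $f$ into the ball of radius $1/\theta$. Apply Theorems 9 and 11 with $\sigma_1=\sigma_2=1$. $\blacksquare$

## 6. AN ILLUSTRATIVE EXAMPLE

Let $d=2$, $\Sigma=I$ and $R=1$, so that the slope bounds are imposed exactly on the certified output set. In the proof of Lemma 10, take
$$a=b=0.98,\qquad a'=b'=0.97,\qquad \delta=0.01,\qquad N=4 .$$
The matrix $\sum_tz_tz_t^\top$ has diagonal entries below $0.961$ and off-diagonal entries $-0.0098$. Hence (i) holds. Moreover, $\|z_*\|<0.344$ and $R'>1.371$, which is (15).

With the remaining parameters sufficiently small, (19) is a certified system of order four. Its loop with $f$ has an attracting orbit of period four inside $\mathcal E$. In particular, an open set of certified initial states fails to converge to zero.

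The failure can be located. In the coordinates of Step 1, the dissipation inequality for the step from $z_2$ to $z_3$ relies on the slope bounds at $p(z_2)+q(z_3)\approx(0.98,0.98)$. This point is at distance about $1.04$ from the center $z_*$ of the domain. It lies outside $\Omega$, although the orbit stays inside.

## 7. CONCLUSIONS

For multivariable gradients, regional guarantees based on OZF multipliers require slope bounds at points that the certified outputs never reach. Over the class of all systems, the required set is exactly $\mathcal T(K)$. For centered balls, it suffices to bound the sum of the two largest eigenvalues of $\Sigma$ in place of the largest one, which keeps the test convex. Any smaller ball containing $K$ admits attracting limit cycles in a certified region.

The sufficient conditions apply in particular to first-order optimization algorithms, whose matrices have the form $(A_0,B_0,C_0)\otimes I_d$. Our counterexamples are not constructed with this structure, and we leave the sharp radius for that subclass open.

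## REFERENCES

Azagra, D. and Mudarra, C. (2017). An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 446(2), 1167–1182.

Ben-Tal, A. and Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.

Drori, Y. (2018). On the properties of convex functions over open sets. arXiv:1812.02419.

Fetzer, M., Scherer, C.W., and Veenman, J. (2018). Invariance with dynamic multipliers. *IEEE Trans. Autom. Control*, 63(7).

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Kharitenko, A. (2026). Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599.

Kharitenko, A. and Scherer, C.W. (2022). On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1), 57–95.

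Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pauli, P., Gramlich, D., Berberich, J., and Allgöwer, F. (2021). Linear systems with neural network nonlinearities: Improved stability analysis via acausal Zames-Falb multipliers. *Proc. IEEE Conf. Decision and Control*.

Scherer, C.W. (2023). Robust exponential stability and invariance guarantees with general dynamic O'Shea-Zames-Falb multipliers. arXiv:2306.00571.

Scherer, C.W. and Veenman, J. (2018). Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions. *Syst. Control Lett.*, 121, 7–15.

Seiler, P. and Carrasco, J. (2021). Construction of periodic counterexamples to the discrete-time Kalman conjecture. *IEEE Control Syst. Lett.*, 5(4).

Taylor, A.B., Hendrickx, J.M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 307–345.

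Yin, H., Seiler, P., and Arcak, M. (2022). Stability analysis using quadratic constraints for systems with neural network controllers. *IEEE Trans. Autom. Control*, 67(4).
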